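# REDUCTION OF CONSTRAINTS OUTSIDE A SET OF SMALL MEASURE

Claude

*Autonomous unpublished manuscript*

Let $(\Omega,\mu)$ be a probability space and let $Y_1$ be a Banach function space on it. By this we mean a Banach space of classes of measurable functions with three properties: it contains the constants; $|u|\leqslant|v|$, $v\in Y_1$ imply $u\in Y_1$, $\|u\|\leqslant\|v\|$; and dominated convergence almost everywhere implies convergence in norm. The spaces $L^p$, $1\leqslant p<\infty$, are examples. A positive functional on $Y_1$ is identified with its density.

Let $X,Y_2,Z$ be real Banach spaces, with $Y_2$ ordered by a convex cone. Put $Y=Y_1\times Y_2\times Z$ and regard $Y_1$ as a subspace of $Y$. Let $f\colon D\to R$ and $\Phi=(G_1,G_2,H)\colon D\to Y$ be continuously Fréchet differentiable on an open set $D\subset X$. We study the problem

$$f(x)\to\inf,\quad G_1(x)\leqslant0,\quad G_2(x)\leqslant0,\quad H(x)=0\tag{1}$$

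near a point $x_0$ with $\Phi(x_0)=0$. Throughout, $\Phi'(x_0)$ maps $X$ onto $Y$. The *Kuhn–Tucker condition* means that there are continuous linear functionals $\varphi_1\geqslant0$, $\varphi_2\geqslant0$, $\psi$ such that

$$L=f+\varphi_1\circ G_1+\varphi_2\circ G_2+\psi\circ H$$

satisfies $L'(x_0)=0$. We say that the data are *of class* $s$, $1<s\leqslant2$, if $f'$ and $\Phi'$ are Hölder continuous with exponent $s-1$ near $x_0$. Twice continuously differentiable data are of class 2.

Rolewicz [10] proved that $G_1(x)\leqslant0$ may be replaced locally by $G_1(x)=0$ when $\varphi_1$ is uniformly positive. He also observed that an infinite-dimensional space $L^p$, $1<p<2$, has no such functionals. We ask on how large a part of $\Omega$ the inequality can nevertheless be replaced by an equality. For a measurable set $S$ and $\delta>0$, consider the problem

$$f(x)\to\inf,\quad x\text{ admissible in (1)},\quad \mu\big(\{G_1(x)\neq0\}\setminus S\big)\leqslant\delta.\tag{2}$$

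Our main result determines the smallest $S$ for which (1) reduces to (2) for every $\delta>0$, among Kuhn–Tucker problems of class $s$ in which $\Phi'(x_0)$ has a continuous linear right inverse (Theorems 1 and 2). For such problems, with $Y_1=L^p$ and $\mu$ non-atomic, the answer changes at $s=p$. If $s\leqslant p$, then $S$ is the set of zeros of $\varphi_1$. If $s>p$, then $S$ is empty *whatever the multiplier*, even for $\varphi_1=0$. When there is no right inverse and $s>p$, the reduction depends on the smoothness of $X$, and we find the exact order of its possible error (Corollary 2 and Theorem 4).

The earlier reductions known to us use one of two things. One is a linear increase of $f$ off the reduced set, as in [10] and, much more generally, in the theory of identifiable sets ([4], [6, Corollary 2.7]). The other is weak continuity of $f$, as in bang-bang theory [2]. Neither accounts for the case $s>p$ (Example 3). Its closest relative is a linear theorem of Kadets and Popov: every operator from $L^p$ to $L^r$, $1\leqslant p<2$, $p<r$, is narrow (see [8]).

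We shall use the Ljusternik–Graves theorem [3, Chapter 5] in the following form. There are a closed ball $B\subset D$ with centre $x_0$ and a constant $M\geqslant1$ such that, for $z\in B$ and $w\in Y$,

$$\Phi'(z)h=w\quad\text{for some }h\text{ with }\|h\|\leqslant M\|w\|,\tag{3}$$

and, if $\|w\|\leqslant1/M$,

$$\Phi(z')=\Phi(z)+w\quad\text{for some }z'\text{ with }\|z'-z\|\leqslant M\|w\|.\tag{4}$$

We may suppose that $M$ also bounds $\|f'\|$ on $B$ and, for data of class $s$, the Hölder constants on $B$. The letter $C$ denotes various constants.

Call a measurable set $E$ an *$s$-set* if, for some $C$,

$$\mu(F)\leqslant C\|1_F\|^s\quad\text{for all measurable }F\subset E\qquad(1<s<2),\tag{5}$$

$$\int_Ey^2\,d\mu\leqslant C\|y\|^2\quad\text{for all }y\in Y_1\qquad(s=2).\tag{6}$$

Thus on $E$ the space $Y_1$ embeds in weak $L^s$ if $s<2$, and in $L^2$ if $s=2$. Atoms are $s$-sets, and so are subsets and finite unions of $s$-sets. Take an increasing sequence of $s$-sets whose measures tend to the supremum of the measures of all $s$-sets, and let $\Omega_s$ be its union. Then $\Omega_s$ contains every $s$-set up to a null set. Put

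$$S_0=\Omega_s\cap\{\varphi_1=0\}.$$

**THEOREM 1.** *Suppose that the data are of class $s$, that $\Phi'(x_0)$ has a continuous linear right inverse, and that the Kuhn–Tucker condition holds. Let $S=S_0$ and $\delta>0$.*

*Then there are a neighbourhood $Q$ of $x_0$ and a constant $C$ with the following property. For each $x\in Q$ admissible in* (1) *and each $\eta>0$ there is an $\hat x$ admissible in* (2) *such that*

$$G_2(\hat x)=G_2(x),\quad\|\hat x-x\|\leqslant C\|G_1(x)\|,\quad f(\hat x)\leqslant f(x)+\eta.\tag{7}$$

*For $S=\Omega_s$ the same is true without the Kuhn–Tucker condition. For $S=\{\varphi_1=0\}$ it is true without the first two hypotheses.*

*Proof.* We may assume $\delta\leqslant1$. We first treat the set $P=\{\varphi_1>0\}$, by applying the argument of [10] to a truncation of $v=-G_1(x)$.

If $\mu(P\cap\{v>0\})\leqslant\delta/2$, put $x'=x$. Otherwise there is a $\tau>0$ with

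$$\mu(P\cap\{v>\tau\})\leqslant\delta/2\leqslant\mu(P\cap\{v\geqslant\tau\}).$$

Let $w=\min(v,\tau)1_P$. The number $c=\inf\{\int_F\varphi_1\,d\mu\colon F\subset P,\ \mu(F)\geqslant\delta/2\}$ is positive and independent of $x$, and

$$\varphi_1(w)\geqslant c\tau\geqslant c\|w\|/\|1\|.$$

By (4) there is an $x'$ with $\Phi(x')=\Phi(x)+w$ and $\|x'-x\|\leqslant M\|w\|\leqslant M\|G_1(x)\|$. For $Q$ small enough, $\|L'\|\leqslant c/(M\|1\|)$ on the segment $[x,x']$, so

$$f(x')-f(x)=L(x')-L(x)-\varphi_1(w)\leqslant0.$$

In both cases $x'$ is admissible in (1), and $y=G_1(x')$ satisfies

$$|y|\leqslant|G_1(x)|,\qquad\mu(P\cap\{y\neq0\})\leqslant\delta/2.\tag{8}$$

Now we treat $\Omega'=\Omega\setminus\Omega_s$. Let $T$ be a right inverse of $\Phi'(x_0)$. On a ball around $0$ whose radius does not depend on $x\in Q$, the differential of $v\mapsto\Phi(x'+Tv)$ is within $\frac12$ of the identity. The inverse function theorem therefore gives a map $\xi$ on a ball $\|w\|<\rho$, with $\rho$ independent of $x$, such that

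$$\Phi(\xi(w))=\Phi(x')+w,\qquad\xi(0)=x',\qquad\xi'(w)=T\big(\Phi'(\xi(w))T\big)^{-1},\qquad\|\xi'(w)\|\leqslant2\|T\|.$$

Hence $g=f\circ\xi$ is bounded and has a Hölder differential. In this ball,

$$g(w+d)+g(w-d)-2g(w)\leqslant C\|d\|^s.\tag{9}$$

Let $k=4/\delta$, and let $Q$ be so small that $k\|y\|<\rho$. Put $\varepsilon=\eta/(2k)$ and $\beta=\eta+\sup g-\inf g$. On the set $U=\{u\in L^2(\Omega')\colon0\leqslant u\leqslant k\}$ define $w(u)=(u-1)y1_{\Omega'}$ and

$$\mathcal F(u)=g(w(u))+\varepsilon\int_{\Omega'}u(k-u)\,d\mu+\beta\Big(\int_{\Omega'}(u-1)\,d\mu\Big)^2.$$

This function is bounded, and by dominated convergence it is continuous in the norm of $L^2$.

Stegall's principle [11] says that a bounded continuous function on a closed bounded convex subset of a Hilbert space attains its minimum after the addition of a suitable linear functional of arbitrarily small norm. So let $\bar u$ minimize $\mathcal F+\ell$ on $U$, where $\|\ell\|\leqslant\varepsilon$. Comparison with $u=1$ gives

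$$g(w(\bar u))+\beta\Big(\int_{\Omega'}(\bar u-1)\,d\mu\Big)^2\leqslant g(0)+2\varepsilon k=f(x')+\eta.$$

Therefore

$$g(w(\bar u))\leqslant f(x)+\eta,\qquad\int_{\Omega'}\bar u\,d\mu\leqslant2.\tag{10}$$

We claim that $\bar u$ takes only the values $0$ and $k$. If not, there are $\theta>0$ and a set $E\subset\Omega'$ of positive measure on which $\theta\leqslant\bar u\leqslant k-\theta$ and $|y|\leqslant1/\theta$. Since $\Omega'$ has no atoms, we may assume $\beta\mu(E)\leqslant\varepsilon/2$.

If $|d|\leqslant\theta1_E$, then $\bar u\pm d\in U$. Minimality, (9) and the Schwarz inequality give

$$0\leqslant C\|dy\|^s-2\varepsilon\int d^2\,d\mu+2\beta\Big(\int d\,d\mu\Big)^2\leqslant C\theta^{-s}\|d\|^s-\varepsilon\int d^2\,d\mu.$$

For $s<2$, the choice $d=\theta1_F$ yields (5). For $s=2$, the inequality is homogeneous, and truncation yields (6). So $E$ is an $s$-set, which contradicts $E\subset\Omega'$.

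It now follows from (10) that $\mu\{\bar u\neq0\}\leqslant2/k=\delta/2$. Put $\hat x=\xi(w(\bar u))$. Then $G_1(\hat x)$ equals $\bar uy$ on $\Omega'$ and $y$ on $\Omega_s$. Since $\Omega\setminus S_0=P\cup\Omega'$, (8) shows that $\hat x$ is admissible in (2). Finally, (7) follows from (10) and $\|\hat x-x'\|\leqslant2k\|T\|\,\|y\|$.

The last two assertions are obtained by carrying out only the second, respectively only the first, part of the construction. ∎

Taking $\eta<f(x_0)-f(x)$ whenever $f(x)<f(x_0)$, we get

**COROLLARY 1.** *In each of the three cases of Theorem 1, the point $x_0$ solves* (1) *locally if and only if it solves* (2) *locally.*

The set $\Omega_s$ is easy to compute.

**EXAMPLE 1.** Let $Y_1=R^n$, so that $\Omega$ consists of $n$ atoms. Then $\Omega_s=\Omega$. For small $\delta$ we recover the usual rule that the constraints with positive multipliers may be treated as equalities.

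**EXAMPLE 2.** Let $\mu$ be non-atomic. For $Y_1=L^p$ we have $\Omega_s=\Omega$ if $s\leqslant p$ and $\Omega_s=\emptyset$ if $s>p$. More generally, for a bounded variable exponent $p(\cdot)\geqslant1$ we have $\Omega_s=\{p(\cdot)\geqslant s\}$.

For the Lorentz space $L^{s,q}$, $s<q<\infty$, we have $\Omega_s=\Omega$ if $s<2$, but $\Omega_s=\emptyset$ if $s=2$. Thus the difference between (5) and (6) matters.

In the next three examples $X=Y_1=L^p[0,1]$, $1<p<2$, the map $G_1$ is the identity, $G_2$ and $H$ are absent, $x_0=0$ and $S=\emptyset$.

**EXAMPLE 3.** Let $f(y)=\sum_n(\int yr_n)^2$, where $r_n$ are the Rademacher functions. By Khintchine's inequality $f$ is a continuous quadratic form, so Theorem 1 applies. However, $r_n-1\to-1$ weakly, while $f(r_n-1)=1$ and $f(-1)=0$. Moreover, the negative constants minimize $f$, so every identifiable set at $0$ contains the small ones. They are not admissible in (2) when $\delta<1$.

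**EXAMPLE 4.** One cannot take $\delta=0$, even if $\varphi_1=1$. Let $1/p+1/q=1$ and

$$f(y)=-\int_0^1y(\tau)\,d\tau-\Big(\int_0^1\tau^{-3/(4q)}y(\tau)\,d\tau\Big)^2.$$

At the point $y=-c\varepsilon^{-1/p}1_{[0,\varepsilon]}$, of norm $c$, we have $f(y)\leqslant c\varepsilon^{1/q}-c^2\varepsilon^{1/(2q)}$. For each $c>0$ this is negative when $\varepsilon$ is small.

**EXAMPLE 5.** In contrast with [10], strictness of a minimum need not be preserved. The form $f(y)=\sum_{n\geqslant1}2^{-n}(\int_0^1y(\tau)\cos\pi n\tau\,d\tau)^2$ vanishes exactly on the constants. So for $\delta<1$ the point $0$ is a strict solution of (2), but not of (1).

Next we show that $S_0$ cannot be made smaller, in any space $Y_1$ and for any multiplier.

**THEOREM 2.** *Let $1<s\leqslant2$, let $\varphi_1\in Y_1^*$, $\varphi_1\geqslant0$, and suppose that $\mu(S_0\setminus S)>\delta>0$. Take $X=Y_1$ and $G_1(y)=y$, with no other constraints.*

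*Then there is a function $f$ of class $s$, satisfying the Kuhn–Tucker condition at $0$ with multiplier $\varphi_1$, such that $0$ is a solution of* (2) *but not a local solution of* (1). *For $s=2$ one can take a polynomial of degree two.*

*Proof.* Choose an $s$-set $E\subset S_0\setminus S$ with $\mu(E)>\delta$. We shall construct a function $q$ of class $s$ such that

- $q(0)=0$ and $q'(0)=0$;
- $q(y)\geqslant0$ whenever $\mu(E\cap\{y\neq0\})\leqslant\delta$;
- $q(-1_E/n)<0$ for $n=1,2,\ldots$

Since $\varphi_1(1_E)=0$, the function $f=-\varphi_1+q$ then has the required properties.

For $s=2$, by (6) and the Schwarz inequality, we may take

$$q(y)=\delta\int_Ey^2\,d\mu-\Big(\int_Ey\,d\mu\Big)^2.$$

Let $s<2$. By (5), $\mu(E\cap\{|h|>\lambda\})\leqslant C\lambda^{-s}\|h\|^s$. Integrating in $\lambda$, we get $\int_F|h|\,d\mu\leqslant C\mu(F)^{1-1/s}\|h\|$ for $F\subset E$. Consequently, for $d,h\in Y_1$,

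$$\int_E\min(|d|,1)\,|h|\,d\mu=\int_0^1\int_{E\cap\{|d|>\lambda\}}|h|\,d\mu\,d\lambda\leqslant C\|d\|^{s-1}\|h\|\int_0^1\lambda^{1-s}\,d\lambda.\tag{11}$$

The last integral is finite. The function $\tau^2/(1+\tau^2)$ has bounded first and second derivatives. Hence, by (11), the functional

$$J(y)=\int_E\frac{y^2}{1+y^2}\,d\mu$$

has a bounded differential which is Hölder continuous with exponent $s-1$ on all of $Y_1$.

Let $\gamma=\frac12(\mu(E)-\delta)$. Take a smooth $\chi\geqslant0$ with $\chi(0)=1$ and $\chi(\tau)=0$ for $|\tau|\geqslant\gamma$, and put

$$q(y)=-\sum_{n\geqslant1}2^{-n}\chi\big(J(1+ny)\big).$$

The differential of the $n$th term has norm and Hölder constant at most $Cn^22^{-n}$, so $q$ is of class $s$. If $\mu(E\cap\{y\neq0\})\leqslant\delta$, then $J(1+ny)\geqslant\gamma$ for all $n$, so $q(y)=0$ and $q'(y)=0$. Finally, $q(-1_E/n)\leqslant-2^{-n}$. ∎

Now we drop the right inverse and keep only surjectivity, as in [10]. From here on $\mu$ is non-atomic and $Y_1=L^p$. The last assertion of Theorem 1 and Theorem 2 already settle the case $s\leqslant p$. For $s>p$ we take $S=\emptyset$, and we do not assume the Kuhn–Tucker condition.

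The space $X$ is called *$r$-smooth*, $1\leqslant r\leqslant2$, if in some equivalent norm

$$\|x+h\|^r+\|x-h\|^r\leqslant2\|x\|^r+C_X\|h\|^r\quad\text{for all }x,h.\tag{12}$$

Every Banach space is 1-smooth. By Clarkson's inequality, closed subspaces of finite products of spaces $L^q$, $r\leqslant q\leqslant2$, are $r$-smooth. In particular, the Sobolev spaces $W^{m,r}$ are $r$-smooth.

We shall change $G_1(x)$ on one small set at a time. Moving in many small steps that are invisible to the differential is an idea of Kurzweil [5]. The individual step uses rounding by linear dependence, as in [1].

**LEMMA 1.** *Let $z\in B$, $y\in Y_1$, $\ell\in X^*$, let $E$ be measurable and let $k$ be a positive integer. Suppose that $2kM\|y1_E\|\leqslant\sigma\leqslant1$ and that the closed ball $B(z,2\sigma)$ lies in $B$. Suppose also that on $B(z,\sigma)$ the differentials $f'$, $\Phi'$ differ from their values at $z$ by at most $\varepsilon\leqslant1/M$.*

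*Then there are a bounded function $u\geqslant0$ on $E$ and points $h,z'\in X$ such that*

$$\mu(E\cap\{u\neq0\})\leqslant3\mu(E)/k,\qquad\Phi(z')=\Phi(z)+(u-1)y1_E,$$

$$\|h\|\leqslant\sigma,\quad\ell(h)=0,\quad\|z'-z-h\|\leqslant M\varepsilon\sigma,\quad|f(z')-f(z)|\leqslant2M^2\varepsilon\sigma.$$

*Proof.* Divide $E$ into sets $F_1,\ldots,F_k$ of equal measure. By (3) there are $h_i$ with $\Phi'(z)h_i=y1_{F_i}$ and $\|h_i\|\leqslant M\|y1_E\|$.

Let $a_i=(1,f'(z)h_i,\ell(h_i))\in R^3$. By Carathéodory's theorem for cones, $\sum a_i=\sum c_ia_i$, where $c_i\geqslant0$ and at most three of the $c_i$ are non-zero. Put

$$u=\sum c_i1_{F_i},\qquad h=\sum(c_i-1)h_i.$$

Since $\sum c_i=k$, we have $\sum|c_i-1|\leqslant2k$, and so $\|h\|\leqslant\sigma$. Moreover, $f'(z)h=\ell(h)=0$ and $\Phi'(z)h=(u-1)y1_E$. Thus

$$|f(z+h)-f(z)|\leqslant\varepsilon\sigma,\qquad\|\Phi(z+h)-\Phi(z)-(u-1)y1_E\|\leqslant\varepsilon\sigma.$$

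Applying (4) at $z+h$ gives $z'$, and the last estimate follows from $\|f'\|\leqslant M$. ∎

**THEOREM 3.** *Let $1\leqslant r\leqslant p<s\leqslant2$, let $X$ be $r$-smooth and let the data be of class $s$. For each $\delta>0$ there are $\rho>0$ and $C$ with the following property.*

*Let $x$ be admissible in* (1), *$\|x-x_0\|\leqslant\rho$, and put $t=\|G_1(x)\|$. Let $N$ be a positive integer with $tN^{1/r-1/p}\leqslant\rho$. Then there is an $\hat x$ admissible in* (2), *with $S=\emptyset$, such that $G_2(\hat x)=G_2(x)$ and*

$$\|\hat x-x\|\leqslant CtN^{1/r-1/p},\qquad|f(\hat x)-f(x)|\leqslant Ct^sN^{1-s/p}.\tag{13}$$

*Proof.* We use the norm of (12) and assume $0<t\leqslant\rho\leqslant1$. Fix an integer $k\geqslant3/\delta$ and put $y=G_1(x)$. Divide $\Omega$ into sets $E_1,\ldots,E_N$ with $\|y1_{E_j}\|=tN^{-1/p}$. Let

$$\sigma=2kMtN^{-1/p},\qquad\varepsilon=M\sigma^{s-1}.$$

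Start from $z_0=x$ and $\zeta_0=0$. At step $j$, apply Lemma 1 to $z_{j-1}$ and $E_j$, taking for $\ell$ a subgradient of the convex function $\|\cdot\|^r$ at $\zeta_{j-1}$. Call the resulting points $h_j,z_j$, and put $\zeta_j=\zeta_{j-1}+h_j$.

Since $\ell(h_j)=0$, we have $\|\zeta_{j-1}-h_j\|\geqslant\|\zeta_{j-1}\|$. By (12), $\|\zeta_j\|^r\leqslant\|\zeta_{j-1}\|^r+C_X\sigma^r$. Since also $N\sigma^s\leqslant(2kM)^st$, it follows that

$$\|z_j-x\|\leqslant(C_XN)^{1/r}\sigma+NM^2\sigma^s\leqslant CtN^{1/r-1/p}\leqslant C\rho.$$

We also have $\sigma\leqslant2kM\rho$. Hence, for $\rho$ small, the hypotheses of the lemma hold at every step.

Put $\hat x=z_N$. Then $G_1(\hat x)=uy$ with $u\geqslant0$ and $\mu\{u\neq0\}\leqslant3/k\leqslant\delta$. The values of $G_2$ and $H$ are unchanged, and $|f(\hat x)-f(x)|\leqslant2NM^3\sigma^s$. ∎

**COROLLARY 2.** *Under the hypotheses of Theorem 3, let $x_0$ be a local solution of* (2) *with $S=\emptyset$, for some $\delta>0$. If $r=p$, then $x_0$ is a local solution of* (1). *If $r<p$, then all $x$ near $x_0$ admissible in* (1) *satisfy*

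$$f(x)\geqslant f(x_0)-C\|G_1(x)\|^a,\qquad a=\frac{p(s-r)}{p-r}.\tag{14}$$

*Proof.* For $r=p$, let $N\to\infty$ in (13). For $r<p$, decrease $\rho$ so that $x_0$ solves (2) in the ball of radius $(C+1)\rho$. For $0<t\leqslant\rho$, take for $N$ the integer part of $(\rho/t)^{rp/(p-r)}$. Then $f(\hat x)\geqslant f(x_0)$ and $t^sN^{1-s/p}\leqslant Ct^a$. If $t=0$, then $x$ itself is admissible in (2). ∎

For instance, if $1<p<2$, the data are of class 2 and $X$ is arbitrary, then $a$ is the exponent conjugate to $p$.

In $L^1$ neither the Hölder condition nor any assumption on $X$ is needed.

**THEOREM 3′.** *Let $Y_1=L^1$ and let the data be continuously differentiable. Then the conclusions of Theorem 1 and Corollary 1 hold with $S=\emptyset$ for every $\delta>0$.*

*Proof.* Let $k,y,t$ be as in the proof of Theorem 3, with $t>0$. Put $\kappa=2kMt$ and fix $0<\varepsilon\leqslant1/M$. Take $Q$ so small that $\kappa\leqslant1$ and $B(x,4\kappa)\subset B$.

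For $z\in B(x,2\kappa)$, let $\lambda(z)$ be the supremum of those $\lambda\leqslant1$ for which $f'$, $\Phi'$ differ on $B(z,\kappa\lambda)$ from their values at $z$ by at most $\varepsilon$. Start from $z_0=x$, $\tau_0=0$, and put

$$\tau_j=\min\big(1,\ \tau_{j-1}+\tfrac12\lambda(z_{j-1})\big).$$

Choose $E_j$, disjoint from the earlier sets, with $\|y1_{E_j}\|=(\tau_j-\tau_{j-1})t$. If $\tau_j=1$, take the whole remainder of $\Omega$ and make this the last step. Obtain $z_j$ from Lemma 1 with $\ell=0$ and $\sigma=\kappa(\tau_j-\tau_{j-1})$.

The broken line through the points $z_j$ has length at most $2\kappa$. If the process were infinite, the $z_j$ would converge. Continuity of $f'$, $\Phi'$ at the limit would then give $\liminf\lambda(z_j)>0$, which is impossible.

The last point $\hat x$ is admissible in (2) and satisfies $G_2(\hat x)=G_2(x)$, $\|\hat x-x\|\leqslant2\kappa$ and $|f(\hat x)-f(x)|\leqslant2M^2\kappa\varepsilon$. It remains to take $\varepsilon$ small. ∎

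Finally we show that (14) cannot be improved. In particular, the right inverse in Theorem 1 cannot be replaced by surjectivity.

**THEOREM 4.** *Let $1\leqslant r<p<s\leqslant2$, $0<\delta<1$, $S=\emptyset$, and let $a$ be as in* (14). *There are an $r$-smooth space $X$, a continuous linear surjection $G_1\colon X\to L^p$, and a function $f$ of class $s$ near $0$ with the following properties.*

*We have $f(0)=0$, $f'(0)=0$, and $f$ vanishes on the admissible set of* (2). *On the other hand, for some sequence $x^{(n)}\to0$ admissible in* (1),

$$f(x^{(n)})=-\|G_1(x^{(n)})\|^a<0.$$

*For $s=2$ there is also an infinitely differentiable $f$ with the same properties, the last one being weakened to $f(x^{(n)})<0$.*

*Proof.* We represent $L^p$ as a space of means in the sense of Lions and Peetre [7]. Let $X$ consist of the sequences $x=(x_j)_{j\geqslant0}$ of measurable functions for which

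$$\alpha=\sum_j2^{j(p-r)}|x_j|^r\quad\text{and}\quad\beta=\sum_j2^{-j(s-p)}|x_j|^s$$

are integrable, with $\|x\|^r=\int\alpha\,d\mu+(\int\beta\,d\mu)^{r/s}$. This is a closed subspace of the product of an $L^r$-space and an $L^s$-space, so it is $r$-smooth.

Put $t_n=2^{-n(p/r-1)}$. Estimating each $|x_j|$ by $\alpha$ or by $\beta$ and summing geometric series, we get pointwise

$$\sum_{j>n}|x_j|\leqslant Ct_n\alpha^{1/r},\qquad\sum_{j\leqslant n}|x_j|\leqslant C2^{n(1-p/s)}\beta^{1/s}.\tag{15}$$

At each point of $\Omega$ take the least $n\geqslant0$ with $2^{np}\geqslant\alpha+\beta$. Both sums are then at most $C2^n$, so

$$\Big(\sum_j|x_j|\Big)^p\leqslant C(1+\alpha+\beta).$$

Hence $Ax=\sum_jx_j$ is a continuous operator from $X$ to $L^p$. It is onto: a function $y\in L^p$ is the image of the sequence with initial term $y1_{\{|y|<2\}}$ and further terms $y1_{\{2^j\leqslant|y|<2^{j+1}\}}$, $j\geqslant1$. We take $G_1=A$.

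Let $A_nx=\sum_{j\leqslant n}x_j$, regarded as an operator into $L^s$. Since $2^{n(s-p)}=t_n^{s-a}$, (15) gives

$$\|Ax-A_nx\|_{L^1}\leqslant C_0t_n\|x\|,\qquad(\|A_n\|/t_n)^s\leqslant Ct_n^{-a}.\tag{16}$$

Choose $\gamma>0$ so small that $2\gamma<1-\delta$ and the intervals $I_n=[(1-2\gamma)t_n,(1+2\gamma)t_n]$ are disjoint. Let $b(v)=\chi(\|v\|_{L^s}^s)$, where $\chi$ is smooth, $\chi(0)=1$ and $\chi(\tau)=0$ for $\tau\geqslant\gamma^s$. The differential of $b$ is bounded and Hölder continuous with exponent $s-1$ on $L^s$.

On $D=\{\|x\|<\gamma/C_0\}$ define

$$f_n(x)=t_n^a\,b(1+A_nx/t_n),\qquad f=-\sum_nf_n.$$

By (16), $\|f_n'\|\leqslant Ct_n^{a(1-1/s)}$, so $f$ is continuously differentiable. Again by (16), the Hölder constants of the $f_n'$ are bounded uniformly in $n$.

Suppose that $f_n(x)\neq0$ or $f_n'(x)\neq0$. Then $\|t_n+A_nx\|_{L^s}\leqslant\gamma t_n$, and (16) yields

$$\|t_n+Ax\|_{L^1}\leqslant2\gamma t_n.\tag{17}$$

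In particular $\|Ax\|_{L^1}\in I_n$, so at each point at most one term of the series contributes. At most two terms enter any difference $f'(x)-f'(x')$, and thus $f$ is of class $s$.

Inequality (17) also gives $\mu\{Ax=0\}\leqslant2\gamma<1-\delta$. Therefore $f$ and $f'$ vanish on the admissible set of (2), which contains $0$.

The points $x^{(n)}=(-t_n,0,0,\ldots)$ lie in $D$ for large $n$, are admissible in (1), and tend to $0$. They satisfy $\|Ax^{(n)}\|=t_n$ and $f(x^{(n)})=-t_n^a$.

If $s=2$, then $b$ is infinitely differentiable and each of its differentials is bounded. Since $\|A_n\|/t_n$ grows at most exponentially, replacing the coefficient $t_n^a$ by $e^{-n^2}$ makes $f$ infinitely differentiable. ∎

For the inequalities of Clarkson and Khintchine and for $r$-smooth spaces, see [9].
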